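\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\tg}{\tilde{\boldsymbol{g}}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\tm}{\tilde{\boldsymbol{m}}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GEP}{\mathrm{GEP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\YJ}{Y_{[J]}}
\allowdisplaybreaks
\begin{document}
\title{Two-Sided Error Analysis for Synchronous and Asynchronous Two-User Random Access with Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user random access with i.i.d.\ random codebooks. The receiver does not know which codes were selected, and it must either decode a set of packets or report a collision. Mirhosseini and Luo gave upper bounds on the generalized error performance (GEP) for a synchronous slot and for an asynchronous frame of $L$ codewords per user. We bound the GEP of the best receiver from above and from below in terms of one codebook-free quantity. The bounds hold for all memoryless channels, codeword lengths $N$, weights and decision regions, and they agree up to the probability of a near tie and an explicit remainder. For finite alphabets, fixed $L$ and rates without ties, they give the exact limit of the GEP. When codes are selected independently across packets, at most $L(L+1)$ sub-decoders per packet replace the earlier $2^{2L}$, and the remainder is linear in $L$. It is independent of $L$ if miss-detection is only bounded from above. Finally, we consider frames of many more than $N$ packets, with one input distribution per user and rates inside the sum-rate face. Under moment and nondegeneracy conditions, we find the exact limiting error probability of an interior packet at a back-off of a constant number of nats.
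\end{abstract}

\section{Introduction}
Transmitters in a random access system choose their rates and signaling schemes without coordination, so reliable decoding is not always possible. The coding model of \cite{LE,WL,Luo} therefore treats a collision report as a legitimate output. Each user holds an ensemble of random codes, and the receiver divides the possible code selections into an operation region, a margin and a collision region. Decoding errors, unnecessary collision reports and missed collisions are combined into the \emph{generalized error performance} (GEP).

For synchronous transmission, Tang, Heydaryan and Luo \cite{THL} found the largest asymptotically achievable operation region and gave a Gallager-type upper bound on the GEP. Universal error exponents were derived in \cite{FK}. Exponents for asynchronous transmission with known codes were derived by Csisz\'ar, Farkas and K\'oi \cite{CFK}. The work closest to ours is that of Mirhosseini and Luo \cite{ML}. For an asynchronous frame with $L$ codewords per user, they employ $2^{2L}$ sub-decoders and bound the GEP of each one \cite[Theorem~4]{ML}. The finite-length GEP bounds of \cite{THL,ML} have no matching converse, and their number of terms is exponential in the number of packets. Moreover, the bound of \cite{ML} can stay away from zero when the best GEP vanishes (Remark~1).

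This paper replaces that bound by a two-sided one. We show that the best receiver performs nearly like a genie-aided receiver which has no codebooks but is handed a certain random set of packets. This holds for arbitrary weights and regions, up to the probability of a near tie in the choice of the set and an explicit remainder (Theorems~\ref{TS} and~\ref{TA}). The idea of decoding a maximal set and regarding the remaining signals as noise is due, at the level of rate regions, to Motahari and Khandani \cite{MK} and to Bandemer, El~Gamal and Kim \cite{BEK}. Our result is a finite-length statement that includes unknown codes and collision detection. Its proof uses the weighted likelihood tests of \cite{WL,THL,ML} and a second-moment argument in the spirit of channel resolvability \cite{HV}.

We then remove the exponential dependence on $L$ when codes are selected independently (Theorem~\ref{TL}). As in \cite{CFK}, errors are organized into runs of consecutive packets. The main new step is a converse that is local in the same way. These bounds are accurate enough to resolve a constant number of nats per packet, and we use them to find the limiting error probability of long frames on the sum-rate face (Theorem~\ref{TC}). Throughout, the i.i.d.\ codebooks are part of the model, as in \cite{ML}. Our lower bounds apply to all receivers, but not to other code constructions.

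\section{Frame Synchronous Transmission}\label{SecS}
Two users share a memoryless channel $P_{Y|X_1,X_2}$, given by a density with respect to a $\sigma$-finite measure. Logarithms are natural. User $i$ has a finite ensemble $\mathcal G_i$ of codes. Code $g$ has $M_g$ codewords of length $N$, whose symbols have distribution $P_g$. All symbols of all codewords are independent. Each ensemble may contain one \emph{idle} code, whose only codeword repeats a fixed idle symbol. The other codes are called \emph{active}.

A slot contains the packets $U=\{1,2\}$. Packet $j$ carries the \emph{label} $m_j=(w_j,g_j)$, consisting of a message and a code index, and is sent as $X_j=C_j(m_j)$. A packet or label is active if its code is, and $A(\g)$ is the set of active packets. We regard the weights $P(\g)$ as the distribution of the coding vector $\g$, and discard vectors of weight zero. Messages are uniform, so the label vector has distribution
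\[
p(\m)=\frac{P(\g)}{M(\g_U)},\qquad M(\g_S)=\prod_{j\in S}M_{g_j}.
\]

The receiver knows the codebooks $\CC$ and the output sequence $Y$, and is interested in the packets $D=\{1\}$. It either outputs an estimate of $\m_D$ or reports a collision. The coding vectors are partitioned into an operation region $\R$, a margin $\widehat\R$ and a collision region $\R_c$. An error occurs if the receiver outputs a wrong estimate, reports a collision while $\g\in\R$, or outputs any estimate while $\g\in\R_c$. The probability of error is the GEP of \cite{ML}.\footnote{The definition in \cite{ML} conditions on the messages. This does not change the optimum, since the receiver may first permute each codebook at random.} Its infimum over all receivers is denoted by $\GEP^*$.

\subsection{Weighted Likelihoods and the Genie-Aided Receiver}
Let $P_{\g}(Y|\X_S)$ be the output density when the codewords outside $S$ are averaged under the input distributions specified by $\g$. For $S\subseteq A(\g)$, define
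\begin{equation}\label{ell}
\ell_S=\frac1{M(\g_S)}\sum_{\tg:\,\tg_S=\g_S}P(\tg)P_{\tg}(Y|\X_S).
\end{equation}
Let $S^*$ maximize $\ell_S$, with ties broken in a fixed order, and let
\begin{equation}
\Gamma=\min_{S\subseteq A(\g),\,S\ne S^*}\log\frac{\ell_{S^*}}{\ell_S},
\end{equation}
where an empty minimum is $+\infty$.

Consider any random set $S\subseteq A(\g)$ that is a function of $(\g,\X,Y)$. Suppose that a genie reveals $S$ together with its labels and codewords. A receiver can then output these labels and declare the other packets of $D$ idle. This is an error exactly on the event
\[
B=\{\g\in\R_c\}\cup\{D\cap A(\g)\not\subseteq S\}.
\]
Alternatively it can report a collision, which is an error exactly when $\g\in\R$. With $O=(S,\g_S,\X_S,Y)$, the best choice between the two actions has error probability
\begin{equation}\label{rho}
\rho(S)=\EE\Big[\min\big\{\PP[\g\in\R|O],\ \PP[B|O]\big\}\Big].
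\end{equation}
This quantity involves one codeword per packet and no codebook. For example, if $\R_c$ is empty and no code is idle, then $\rho(S)=\PP[\g\in\R,\,D\not\subseteq S]$.

\subsection{$\GEP$ of the Best Receiver}
The following theorem compares the best receiver with the genie-aided one.

\begin{theorem}\label{TS}
Consider the synchronous system with arbitrary weights and regions. For every $\gamma>0$,
\begin{align*}
\GEP^*&\le\rho(S^*)+\PP[\Gamma\le\gamma]+9e^{-\gamma},\\
\GEP^*&\ge\rho(S^*)-\PP[\Gamma\le\gamma]-6e^{-\gamma/2}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

\section{Frame Asynchronous Transmission}
\subsection{Asynchronous Model and Notation}
Each user now sends $L$ consecutive packets, and user~2 is delayed by a known offset $T_2$, with $0<T_2<N$. Every packet has its own independent codebooks. We number the packets by starting time, so that $U=\{1,\dots,2L\}$ and the odd packets belong to user~1. We also add packets $0$ and $2L+1$, which are always idle. The output splits into segments $Y_0,\dots,Y_{2L}$, where $Y_k$ is the overlap of packets $k$ and $k+1$. Even segments have length $T_2$ and odd segments have length $N-T_2$.

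The target is any nonempty $D\subseteq U$, and the definitions of Section~\ref{SecS} carry over. We may also restrict the receiver to the codebooks of a set $E$, with $D\subseteq E\subseteq U$. In that case $A(\g)$ denotes the active packets in $E$. The choice $E=D$ is the setting of the sub-decoder $D_D$ in \cite[Theorem~4]{ML}, and $E=U$ gives the complete receiver. Except in Theorem~\ref{TA}, we take $E=U$.

\subsection{$\GEP$ for Arbitrary Weights}
\begin{theorem}\label{TA}
Consider the asynchronous system with arbitrary weights and regions, and let $D\subseteq E\subseteq U$. For $\gamma>0$, put $\kappa=3^{|E|/2}e^{-\gamma/2}$. Then
\begin{align}
\GEP^*&\le\rho(S^*)+\PP[\Gamma\le\gamma]+\kappa^2,\label{TAu}\\
\GEP^*&\ge\rho(S^*)-\PP[\Gamma\le\gamma]-2\kappa.\label{TAl}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

To see the two bounds meet, let the alphabets be finite, and fix $L$, the input distributions, the weights and the regions. Let $N\to\infty$ with $N^{-1}\log M_g\to r_g$ and $T_2/N\to\theta\in(0,1)$. Define
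\[
f_{\g}(S)=\lim_{N\to\infty}\frac1NI_{\g}(\X_S;Y)-\sum_{j\in S}r_{g_j}.
\]
Suppose that each $f_{\g}$ has a unique maximizer $S(\g)$ among the subsets of $A(\g)$. Call $\g$ and $\tg$ \emph{equivalent} if they have the same maximizer $S$, agree on $S$, and induce the same distribution of $(\X_S,Y)$. The last condition is a single-letter condition on each segment. Put
\[
\mathcal B=\R_c\cup\{\g:D\cap A(\g)\not\subseteq S(\g)\}.
\]

\begin{corollary}\label{Cor}
Under these assumptions, exponentially fast in $N$,
\begin{equation}\label{limit}
\GEP^*\to\sum_{\mathcal K}\min\{P(\mathcal K\cap\R),\,P(\mathcal K\cap\mathcal B)\},
\end{equation}
where $\mathcal K$ runs over the equivalence classes.

Furthermore, let $u_j=f_{\g}(\{j\})$ and $\beta_j=\lim N^{-1}I_{\g}(X_j;X_{j+1}|Y)$. Set $h_1=0$ and
\begin{equation}\label{rec}
h_{j+1}=\min\{\beta_j,\max\{0,\beta_j+u_j+h_j\}\},
\end{equation}
and let $h'_j$ be given by the mirror-image recursion from $h'_{2L}=0$. An active packet $v$ lies in $S(\g)$ if and only if $u_v+h_v+h'_v>0$.
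\end{corollary}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

Thus the GEP can vanish exactly when no class meets both $\R$ and $\mathcal B$. This is an asynchronous counterpart of the coding theorems in \cite{Luo,THL}, and (\ref{limit}) also gives the limit when it is positive. Recursions such as (\ref{rec}) are familiar from Ising chains in a random field \cite{DVP}.

\textit{Remark 1}. The terms $B_{mcS}$ of \cite[Theorem~4]{ML} contain the expectation of a likelihood ratio. For a channel with positive transition probabilities this expectation is one, so the term for $S=\emptyset$ equals $\min\{P(\g),P(\tg)M(\g_D)\}$. Suppose that some $\tg$ lies outside $\R$ and that $M(\g_D)\ge1/P(\tg)$ for all $\g\in\R$. That bound is then at least $2P(\R)$, whereas always reporting a collision gives $P(\R)$. The Gallager-type bound of \cite{THL} does not have this loss.

\subsection{$\GEP$ for Independent Code Selections}
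The remainder $\kappa$ grows exponentially with the number of packets. We now assume $P(\g)=\prod_jP_j(g_j)$, and write $p_{\min}$ for the smallest positive value of $P_j(g)$.

For an interval $J=\{a,\dots,b\}\subseteq U$, let $\partial J=\{a-1,b+1\}$ and $\YJ=(Y_{a-1},\dots,Y_b)$. Let $p(\YJ|\X_S)$ be the density obtained by averaging each codeword $X_j$, $j\notin S$, under the mixture $\sum_gP_j(g)P_g^{N}$. For a set $Q\subseteq\partial J$ of known neighbors, define
\begin{equation}
\lambda(J|Q)=\log\frac{p(\m_J)\,p(\YJ|\X_{J\cup Q})}{p(\YJ|\X_Q)}.
\end{equation}
This is a function of $(\g,\X,Y)$. For $v\in U$, let
\begin{equation}\label{Lam}
\Lambda_v^{\pm}=\max_K\min_J\big[\lambda(J|\partial J\cap K)\pm6\log|J|\big],
\end{equation}
where $K$ and $J$ are intervals with $v\in J\subseteq K\subseteq A(\g)$. If $v$ is idle, then $\Lambda_v^\pm=-\infty$. Put $\Lambda_D^\pm=\min_{v\in D}\Lambda_v^\pm$.

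\begin{theorem}\label{TL}
Consider the asynchronous system with product weights. For $\gamma>0$, put $\delta=9p_{\min}^{-2/3}e^{-\gamma/3}$.

(a) If $D\subseteq A(\g)$ for all $\g\in\R$, then
\begin{align}
\GEP^*&\le\PP[\g\in\R,\Lambda_D^-\le\gamma]\nonumber\\
&\quad+\PP[\g\in\R_c,\Lambda_D^+\ge-\gamma]+|D|\delta,\label{TLu}\\
\GEP^*&\ge\PP[\g\in\R,\Lambda_D^+<-\gamma]-|D|\delta.\label{TLl}
\end{align}

(b) For arbitrary regions, with $S^\circ=\{v:\Lambda_v^->\gamma\}$,
\begin{multline}\label{TLb}
|\GEP^*-\rho(S^\circ)|\le12L\sqrt\delta\\
+\PP[\exists v\in U:\ \Lambda_v^-\le\gamma,\ \Lambda_v^+\ge-\gamma].
\end{multline}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

\textit{Remark 2}. The receiver in the proof uses one sub-decoder for each interval containing $v$, hence at most $L(L+1)$ per packet. Each of them still searches over labels. The remainder in (a) depends on neither $L$ nor $N$ nor the channel, but the miss-detection term of (\ref{TLu}) has no counterpart in (\ref{TLl}). Part (b) accounts for miss-detection on both sides, and for fixed $p_{\min}$ its remainder is small with $\gamma$ of order $\log L$.

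\subsection{Long Frames on the Sum-Rate Face}
Let $N\to\infty$ with $T_2/N\to\theta\in(0,1)$. We make the following assumptions.
\begin{enumerate}
\item All codes of a user are active and share one fixed input distribution. Selections are independent, with fixed weights that depend only on the user.
\item The single-letter information densities $\imath(X_1;Y)$, $\imath(X_2;Y)$ and $\imath(X_1,X_2;Y)$ have finite third absolute moments. Their means are denoted by $I_1$, $I_2$ and $I_{12}$.
\item For $g\in\mathcal G_i$, $\log M_g=Nr_i+\sqrt N s_g+o(\sqrt N)$, where $r_1+r_2=I_{12}$.
\item With $I_c=I_{12}-I_1-I_2$, the following are positive:
\begin{align*}
V&=\Var\,\imath(X_1,X_2;Y)+\Var\,s_{g_1}+\Var\,s_{g_2},\\
\Delta&=\min\{\theta I_c,\ (1-\theta)I_c,\ r_1-I_1,\ r_2-I_2\}.
\end{align*}
\end{enumerate}
Define the \emph{back-off} as $c_N=NI_{12}-H(m_1)-H(m_2)$, where $H$ denotes entropy. Let
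\begin{equation}
\psi(s)=\frac{1+(s-1)e^s}{(e^s-1)^2},\qquad\psi(0)=\frac12 .
\end{equation}

\begin{theorem}\label{TC}
Assume 1)--4), and let $\R$ contain all coding vectors. In (a) and (b), let $D=\{v\}$, $\min\{v,2L-v\}/N\to\infty$ and $c_N\to c\in\mathbb R$.

(a) The best asynchronous receiver satisfies
\begin{equation}
\GEP^*\to\psi(2c\Delta/V).
\end{equation}

(b) If the receiver sees only $Y_0,\dots,Y_{v+d_N}$ with $d_N=o(N)$, then its GEP tends to one.

(c) In the synchronous system, if $c_N/\sqrt{NV}\to z\in\mathbb R$, then $\GEP^*\to\PP[\mathcal N(0,1)>z]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppD}.
\end{proof}

\textit{Remark 3}. The Brownian problem that arises in the proof is the one that describes the random field Ising chain at large coupling. That description is due to Fisher, Le~Doussal and Monthus \cite{FLM}, and $1-2\psi$ is, up to scaling, the known magnetization curve of that model. Rigorous results for centered fields are given in \cite{CGH}. Our contribution is to show that this problem governs the optimal receiver, and to identify $\Delta$ and $V$.

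\section{Discussion on Back-Off and Delay}
The function $\psi$ decreases from one to zero. Under the assumptions of Theorem~\ref{TC}(a), the limiting packet error probability is therefore $\epsilon\in(0,1)$ when
\begin{multline*}
\EE[\log(M_{g_1}M_{g_2})]=NI_{12}-H(g_1)-H(g_2)\\
-\frac V{2\Delta}\psi^{-1}(\epsilon)+o(1).
\end{multline*}
There is no term of order $\sqrt N$ or $\log N$, and each unannounced code selection is charged exactly its entropy.

Consider the binary adder channel with uniform inputs, one code per user, equal rates and $\theta=1/2$. In bits, $I_{12}=3/2$, $\Delta=1/4$ and $V=1/4$. Since $\psi(9)<10^{-3}$, a back-off of $4.5$ bits per pair of packets gives a limiting error probability below $10^{-3}$. The synchronous system needs about $1.55\sqrt N$ bits.

This gain is paid for in delay: by Theorem~\ref{TC}(b), a bounded back-off cannot be combined with a look-ahead of $o(N)$ packets. Related benefits of overlap are known for error exponents \cite{CFK} and for point-to-point streaming \cite{LTK}.

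\section{Conclusion}
We bounded the GEP of the best receiver from both sides, for synchronous and asynchronous two-user random access with i.i.d.\ codebooks. For independent code selections, the remainders no longer grow exponentially with the frame length. The bounds give exact limits in the regimes of Corollary~\ref{Cor} and Theorem~\ref{TC}. Their accuracy is additive. We do not claim that they give the best error exponent when the GEP vanishes, and Gallager-type bounds may be smaller in that regime.

\appendices
\section{Proof of Theorems \ref{TS} and \ref{TA}}\label{AppA}
The argument does not use the way in which packets overlap, so Theorem~\ref{TS} is the case $|E|=2$. Let $\Omega=\{\Gamma>\gamma\}$, and let $\CC$ consist of the codebooks of $E$. At the transmitted labels, every $\ell_S$ is almost surely positive and finite.

\subsection*{Upper bound}
A candidate is a pair $(S,\tm_S)$ with $S\subseteq E$ and active labels $\tm_S$. Write $\ell_S(\tm_S)$ for (\ref{ell}) evaluated at its codes and codewords. Call the candidate admissible if
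\[
\ell_S(\tm_S)>e^\gamma\ell_T(\tm_T)\quad\text{for all }T\subsetneq S.
\]
The empty candidate is admissible. The receiver selects the admissible candidate with the largest weighted likelihood.

Fix $T\subsetneq S$, and consider the candidates on $S$ that agree with $\m$ exactly on $T$. Given $(\m,\X,Y)$, their codewords on $S\setminus T$ keep their original distributions. Each choice of $\tg_{S\setminus T}$ accounts for at most $M(\tg_{S\setminus T})$ candidates. Hence the sum of $\ell_S(\tm_S)$ over these candidates has conditional mean at most $\ell_T$. By Markov's inequality, one of them is admissible with probability at most $e^{-\gamma}$.

There are at most $3^{|E|}$ pairs $(T,S)$. Thus, except with probability $\kappa^2$, all admissible candidates have correct labels. On $\Omega$ the receiver then selects $(S^*,\m_{S^*})$. Treating its selection as the genie's information and taking the better action in (\ref{rho}) gives (\ref{TAu}).

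\subsection*{Reduction of the lower bound}
It suffices to consider a deterministic receiver. Given $\CC$, the pair $(\m,Y)$ has density
\[
F(\m)=p(\m)P_{\g}\big(y\,\big|\,(C_j(m_j))_{j\in A(\g)}\big).
\]
Fix a set $S$, active labels $\m_S$ and an output $y$. Let $f(\m)=F(\m)$ if $\m$ extends $\m_S$ and if its codes and codewords, together with $y$, satisfy $\Omega$ and $S^*=S$. Otherwise let $f(\m)=0$. Note that $f(\m)$ depends on $\CC$ only through the codewords of $\m$.

Put $Z=\sum_{\m}f(\m)$, and define three partial sums:
\begin{itemize}
\item $Z^R$ contains the terms with $\g\in\R$;
\item $Z^B$ contains those with $\g\in\R_c$ or $D\cap A(\g)\not\subseteq S$;
\item $Z'$ contains those for which $D\cap A(\g)\not\subseteq S$ and the receiver outputs $\m_D$ at $(y,\CC)$.
\end{itemize}
A bar denotes conditional expectation given the codewords of $\m_S$, and
\[
\langle\cdot\rangle=\sum_{S,\m_S}\int\EE[\,\cdot\,]\,dy .
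\]
In particular $\langle\bar Z\rangle=\PP[\Omega]\le1$.

If the receiver reports a collision at $(y,\CC)$, all terms of $Z^R$ are errors. Otherwise all terms of $Z^B-Z'$ are errors. Therefore
\[
\GEP\ge\langle\min\{Z^R,Z^B\}\rangle-\langle Z'\rangle .
\]
Take as reference for $O$ the counting measure on $(S,\g_S)$, the codeword distribution for $\X_S$, and $dy$. The measures $\PP[O\in\cdot,\Omega,\g\in\R]$ and $\PP[O\in\cdot,\Omega,B]$ then have densities $M(\g_S)\bar Z^R$ and $M(\g_S)\bar Z^B$. It follows that
\begin{align*}
\langle\min\{\bar Z^R,\bar Z^B\}\rangle
&=\EE\min\{\PP[\Omega,\g\in\R|O],\PP[\Omega,B|O]\}\\
&\ge\rho(S^*)-\PP[\Omega^c].
\end{align*}
Combining the last two displays gives
\begin{multline}\label{red}
\GEP\ge\rho(S^*)-\PP[\Omega^c]-\langle Z'\rangle\\
-\langle(\bar Z^R-Z^R)^+\rangle-\langle(\bar Z^B-Z^B)^+\rangle .
\end{multline}
So far we have used only that $S^*\subseteq A(\g)$ and $\Omega$ are determined by $\g$, $\X_{A(\g)}$ and $Y$.

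\subsection*{Second-moment bound}
Let $\Xi$ be the sum of $f(\m)f(\tm)$ over the ordered pairs that share an active label in $E\setminus S$. For every other pair, the two factors are independent given the codewords of $\m_S$, because idle codewords are deterministic. Hence the conditional variances of $Z^R$ and $Z^B$ are at most $\bar\Xi$. The positive part of a centered variable has mean at most half its standard deviation. Also, any two terms of $Z'$ share an active label in $D\setminus S$, so $(Z')^2\le\Xi$. The last three terms of (\ref{red}) therefore sum to at most $2\langle\bar\Xi^{1/2}\rangle$ in absolute value.

Fix $\m$ and its codewords, with $f(\m)>0$. Group the vectors $\tm$ by the set $T\supsetneq S$ of packets in $A(\g)$ at which they agree with $\m$. For each $T$, the sum of $F(\tm)$ has conditional mean at most $\ell_T(\m_T)$. This is at most $e^{-\gamma}\ell_S(\m_S)$ by the definition of $\Omega$. Thus
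\[
\bar\Xi\le\bar Z\,2^{|E|-|S|}e^{-\gamma}\ell_S(\m_S).
\]
For each $S$ we have $\sum_{\m_S}\int\ell_S(\m_S)\,dy\le1$. The Cauchy--Schwarz inequality now gives
\[
\langle\bar\Xi^{1/2}\rangle^2\le\langle\bar Z\rangle\,e^{-\gamma}\sum_{S\subseteq E}2^{|E|-|S|}\le\kappa^2,
\]
which proves (\ref{TAl}).\hfill$\square$

\section{Proof of Corollary \ref{Cor}}\label{AppB}
Condition on $\g$. The ratio $M(\g_S)\ell_S/P_{\g}(Y|\X_S)$ is at least $P(\g)$ and has mean at most one. The variable $\log[P_{\g}(Y|\X_S)/P_{\g}(Y)]$ is a sum of $O(N)$ independent bounded terms, with mean $I_{\g}(\X_S;Y)$. By the inequalities of Markov and Hoeffding, $N^{-1}\log[\ell_S/P_{\g}(Y)]$ deviates from $f_{\g}(S)$ by any fixed amount with exponentially small probability. Hence, for some $\eta>0$, we have $S^*=S(\g)$ and $\Gamma>\eta N$ outside an event of exponentially small probability.

Since $\rho(S)$ is the least error probability of a rule based on $O$,
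\[
|\rho(S^*)-\rho(S(\g))|\le\PP[S^*\ne S(\g)].
\]
By Theorem~\ref{TA} with $\gamma=\eta N$, it remains to evaluate $\rho(S(\g))$.

Within a class, the distribution of $O$ does not depend on $\g$. If the class were also revealed, the least error probability would therefore be the right side of (\ref{limit}). Two inequivalent vectors differ either in $(S,\g_S)$, which is observed, or in the single-letter distribution on a segment of length proportional to $N$. Empirical distributions thus identify the class with exponentially small error. This proves (\ref{limit}).

Given $\g$, the two inputs of a segment are independent, so the chain rule yields
\[
f_{\g}(S)=\sum_{j\in S}u_j+\sum_{j:\,j,j+1\in S}\beta_j,\qquad\beta_j\ge0.
\]
Idle packets contribute nothing to either sum. Maximize over subsets of $\{1,\dots,j\}$, and let $x_j$ be the maximum with $j$ included minus the maximum with $j$ excluded. Then $x_1=u_1$ and
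\[
x_{j+1}=u_{j+1}+(x_j+\beta_j)^+-x_j^+ .
\]
This is (\ref{rec}) with $x_j=u_j+h_j$. Applying the same argument from the right, the overall maximum with $v$ minus that without $v$ is $u_v+h_v+h'_v$.\hfill$\square$

\section{Proof of Theorem \ref{TL}}\label{AppC}
The proof remains valid if different segments use different memoryless channels.

\subsection*{The local receiver}
For packet $v$, a candidate is an interval $K\ni v$ with active labels $\tm_K$. It passes if, evaluated at its labels and codewords,
\[
\lambda(J|\partial J\cap K)>\gamma+6\log|J|
\]
for all intervals $J$ with $v\in J\subseteq K$. A test with a zero denominator fails. If some candidate passes and all passing candidates have the same label at $v$, the local receiver outputs that label. Otherwise it gives no output.

Let $\mathcal E_v$ be the event that a candidate with $\tilde m_v\ne m_v$ passes. For such a candidate, let $J\subseteq K$ be the maximal interval around $v$ on which all its labels are wrong. Its labels on $Q=\partial J\cap K$ are then correct.

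Now fix $J$ and $Q$, and condition on $(\m,\X,Y)$. The sum of $e^{\lambda(J|Q)}$ over the vectors $\tm_J$ that are wrong in every position, with the true codewords on $Q$, has mean at most one. There are at most $k$ intervals $J\ni v$ of length $k$, and at most four sets $Q$ for each. Markov's inequality gives
\begin{equation}\label{false}
\PP[\mathcal E_v]\le4e^{-\gamma}\sum_{k\ge1}k^{-5}\le5e^{-\gamma}.
\end{equation}
Outside $\mathcal E_v$ the output is never wrong, and it equals $m_v$ whenever $\Lambda_v^->\gamma$.

\subsection*{The local converse}
Let $\mathcal U_v=\{v\in A(\g),\ \Lambda_v^+<-\gamma\}$. We show that every estimate $\hat m_v(Y,\CC)$ satisfies
\begin{equation}\label{guess}
\PP[\mathcal U_v,\ \hat m_v=m_v]\le4p_{\min}^{-2/3}e^{-\gamma/3}.
\end{equation}

Let $\pi$ be the posterior distribution of the label vector given $(Y,\CC)$, and let $\pi_v=\pi\{\tm:\tilde m_v=m_v\}$. Say that $\tm$ \emph{matches} at $j$ if $\tilde m_j=m_j$ and $m_j$ is active. Let $\mathcal M_{J,Q}$ be the set of vectors that match at every packet of $J\cup Q$ and at no packet of $\partial J\setminus Q$.

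Suppose that $\mathcal U_v$ occurs and $\tilde m_v=m_v$. Let $K$ be the maximal interval of matches around $v$. By (\ref{Lam}), there is an interval $J$ with $v\in J\subseteq K$ such that, for $Q=\partial J\cap K$,
\begin{equation}\label{bad}
\lambda(J|Q)<-\gamma-6\log|J|.
\end{equation}
Moreover $\tm\in\mathcal M_{J,Q}$. Hence, on $\mathcal U_v$,
\begin{equation}\label{cover}
\pi_v\le\sum_{J\ni v,\ Q:\ (\ref{bad})\text{ holds}}\pi(\mathcal M_{J,Q}).
\end{equation}

Fix $J=\{a,\dots,b\}$ and $Q$, and write $Q'=\partial J\setminus Q$. Let $\mathcal F$ be generated by $\CC$, $\m_Q$ and the output segments outside $\YJ$. The weights have product form, and each segment depends on two adjacent packets. Thus $m_{a-1}$, $\m_J$ and $m_{b+1}$ are independent given $\mathcal F$, and $\m_J$ has its prior distribution. For $j\in Q'$, let $\nu_j$ be the conditional distribution of $m_j$. It depends only on the outputs and the codeword symbols lying outside the segments of $\YJ$.

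Let $q$ be the conditional density of $\YJ$ given $\mathcal F$. Define
\begin{align*}
\eta&=\frac{p(\YJ|\X_Q)}{q(\YJ)},\\
\xi&=\sum_{\tm_{Q'}}\frac{P(\YJ|\X_{J\cup Q},C_{Q'}(\tm_{Q'}))}{p(\YJ|\X_{J\cup Q})}\prod_{j\in Q'}\nu_j(\tilde m_j),
\end{align*}
where the sum is over labels that match nowhere on $Q'$. If $Q'$ is empty, then $\xi=1$. Every vector in $\mathcal M_{J,Q}$ agrees with $\m$ on $Q$, so Bayes' rule gives
\begin{equation}\label{bayes}
\pi(\mathcal M_{J,Q})\le\pi(\mathcal M_{J,Q}|\tm_Q=\m_Q)\le e^{\lambda(J|Q)}\xi\eta .
\end{equation}

Since $\X_Q$ is $\mathcal F$-measurable, $\EE\eta\le1$. To bound $\EE\xi$, consider the symbols of the untransmitted codewords of packets in $Q'$ that lie within the segments of $\YJ$. Condition on $(\m,\X,Y)$ and on all other codebook symbols. This fixes the distributions $\nu_j$, while the symbols under consideration keep their original distribution. A non-matching label is either untransmitted or idle, and in both cases its relevant symbols are i.i.d.\ $P_{\tilde g_j}$. The total $\nu_j$-mass of a code $\tilde g_j$ is at most $P_j(\tilde g_j)/p_{\min}$. Averaging the numerator of $\xi$ therefore gives $\EE\xi\le p_{\min}^{-2}$. By the Cauchy--Schwarz inequality, $\EE\sqrt{\xi\eta}\le1/p_{\min}$.

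Taking square roots in (\ref{cover}) and using (\ref{bad}) and (\ref{bayes}), we obtain
\[
\EE[\sqrt{\pi_v}\,\mathbf 1_{\mathcal U_v}]\le\frac{4e^{-\gamma/2}}{p_{\min}}\sum_{k\ge1}k^{-2}\le\frac{7e^{-\gamma/2}}{p_{\min}}.
\]
Conditioning on $(Y,\CC)$ shows that $\EE[\mathbf 1\{\hat m_v=m_v\}/\pi_v]\le1$. H\"older's inequality with exponents $3$ and $3/2$ then gives
\[
\PP[\mathcal U_v,\hat m_v=m_v]\le\big(\EE[\sqrt{\pi_v}\,\mathbf 1_{\mathcal U_v}]\big)^{2/3}.
\]
Since $7^{2/3}<4$, this proves (\ref{guess}). The right sides of (\ref{false}) and (\ref{guess}) sum to at most $\delta$.

\subsection*{Part (a)}
If $\g\in\R$, $\Lambda_D^+<-\gamma$ and no error occurs, then $\mathcal U_v$ and $\hat m_v=m_v$ hold for some $v\in D$. Thus (\ref{guess}) implies (\ref{TLl}).

For (\ref{TLu}), run the local receiver at each $v\in D$, and report a collision unless all of them give an output. Exclude the events in (\ref{false}) and (\ref{guess}) for $v\in D$, which have total probability at most $|D|\delta$. Then no output is wrong, a collision report implies $\Lambda_D^-\le\gamma$, and an output implies $\Lambda_D^+\ge-\gamma$.

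\subsection*{Part (b)}
We may assume $\delta\le1$. Let $n=2L$, and let $\Omega$ be the complement of the event in (\ref{TLb}). Run the local receiver at every packet. By (\ref{false}) and (\ref{guess}), the probability that $\Omega$ occurs and the outputs differ from $(S^\circ,\m_{S^\circ})$ is at most $n\delta$. Acting as the genie-aided receiver would gives
\[
\GEP^*\le\rho(S^\circ)+\PP[\Omega^c]+n\delta.
\]

For the lower bound, apply (\ref{red}) to $S^\circ$ and this $\Omega$. On $\Omega$, every active $j\notin S^\circ$ satisfies $\mathcal U_j$. Hence $\langle Z'\rangle\le n\delta$ by (\ref{guess}).

Let $G$ stand for $Z^R$ or $Z^B$. For $j\notin S$ and an active label $\mu$, let $G_{j,\mu}$ be the sum of the terms of $G$ with $m_j=\mu$. The maximizer of $G_{j,\mu}$ over $\mu$ is an estimate of $m_j$ based on $(S^\circ,\m_{S^\circ},Y,\CC)$. The quantity $\langle\max_\mu G_{j,\mu}\rangle$ is at most the probability that this estimate is correct and that $\Omega$ and $\mathcal U_j$ occur. Replacing $(S^\circ,\m_{S^\circ})$ by the outputs of the local receivers turns it into a function of $(Y,\CC)$, at a cost of $n\delta$. By (\ref{guess}),
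\begin{equation}\label{maxG}
\big\langle\max_\mu G_{j,\mu}\big\rangle\le(n+1)\delta .
\end{equation}

We use the Efron--Stein inequality \cite[Theorem~3.1]{BLM}: if $\phi$ is a square-integrable function of independent variables, and $\phi_k$ does not depend on the $k$th variable, then $\Var\,\phi\le\sum_k\EE(\phi-\phi_k)^2$. In the next two displays, expectations are conditional on the codewords of $\m_S$. The difference $G-G_{j,\mu}$ does not depend on $C_j(\mu)$, and $\sum_\mu G_{j,\mu}\le G$. With $0/0=0$, we get
\begin{align*}
\Var\sqrt G&\le\sum_{j,\mu}\EE\big(\sqrt G-\sqrt{G-G_{j,\mu}}\big)^2\\
&\le\sum_{j,\mu}\EE\frac{G_{j,\mu}^2}G\le\sum_j\EE\max_\mu G_{j,\mu}.
\end{align*}
With $x=\EE\sqrt G$, factoring $G-x^2$ and applying the Cauchy--Schwarz inequality gives
\begin{align*}
\EE(\bar G-G)^+&=\tfrac12\EE|G-\bar G|\le\EE|G-x^2|\\
&\le2\big(\bar G\,\Var\sqrt G\big)^{1/2}.
\end{align*}
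Since $\langle\bar G\rangle\le1$, a further application of Cauchy--Schwarz and (\ref{maxG}) yield $\langle(\bar G-G)^+\rangle\le2\sqrt{n(n+1)\delta}$. The total remainder in (\ref{red}) is at most
\[
n\delta+4\sqrt{n(n+1)\delta}\le6n\sqrt\delta,
\]
where we used $n\ge2$.\hfill$\square$

\section{Proof of Theorem \ref{TC}}\label{AppD}
Write $r_i=I_i+\alpha_iI_c$, so that $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=1$. Let $\sigma_j=-\log p(m_j)$. By assumption 1), the transmitted symbols are independent of $\g$. Thus the segments, with their inputs, are independent of each other and of the variables $\sigma_j$.

We suppose that $v$ belongs to user~1; the other case follows by exchanging the users. Let $\vartheta\in\{\theta,1-\theta\}$ be the limiting relative length of $Y_v$.

\subsection*{Separation into two sides}
On segment $k$, let $a_k$, $a'_k$ and $t_k$ be the information densities between $Y_k$ and, respectively, $X_k$, $X_{k+1}$ and the pair $(X_k,X_{k+1})$. For $d\ge v$, put
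\begin{gather*}
\Sigma_d=\sum_{k=v}^{d-1}(t_k-\sigma_{k+1}),\\
\varphi_d=\Sigma_d+a_d,\qquad\varphi'_d=\Sigma_d+t_d-a'_d .
\end{gather*}
For $J\ni v$, the statistic $\lambda(J|Q)$ is the sum of $-\sigma_v$, a right part and a left part. If $J$ ends at $d$, the right part is $\varphi'_d$ when $d+1\in Q$, and $\varphi_d$ otherwise. The left part is the mirror image and is independent of the right part. We mark its quantities with a tilde.

Fix $\tau>0$ and let $v_\tau=v+2\lfloor\tau N\rfloor+1$. For large $N$, this window and its mirror image lie in the interior of the frame. Define
\begin{align*}
H^-&=\max_{v\le b\le v_\tau}\min\Big\{\varphi_b,\min_{v\le d<b}\varphi'_d\Big\},\\
H^+&=\max\Big\{H^-,\min_{v\le d\le v_\tau}\varphi'_d\Big\}.
\end{align*}
Restricting $K$ in (\ref{Lam}) to the two windows gives a lower bound, and restricting $J$ gives an upper bound:
\begin{equation}\label{sand}
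\begin{aligned}
\Lambda_v^-&\ge H^-+\tilde H^--\sigma_v-O(\log N),\\
\Lambda_v^+&\le H^++\tilde H^+-\sigma_v+O(\log N).
\end{aligned}
\end{equation}

\subsection*{Brownian limit}
By the Marcinkiewicz--Zygmund inequality, $a_k$, $a'_k$ and $t_k$ have centered third absolute moments $O(N^{3/2})$. The windows contain $O(N)$ segments. Hence the largest deviation of these variables from their means is $o(N)$ in probability. Also $\sigma_j=Nr_i+O(\sqrt N)$ for packets of user $i$.

Subtract $\Sigma_{v+2k}+N\vartheta I_1$ from $(\varphi_d,\varphi'_d)$ and divide by $NI_c$. Uniformly in the window, the result converges in probability to
\[
\begin{cases}(0,\ \vartheta),&d=v+2k,\\(\vartheta-\alpha_2,\ \alpha_1),&d=v+2k+1.\end{cases}
\]
The larger first coordinate is $(\vartheta-\alpha_2)^+$, and the smaller second coordinate is $\min\{\vartheta,\alpha_1\}$. Their difference is
\begin{equation}\label{width}
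\min\{\vartheta,\alpha_1\}-(\vartheta-\alpha_2)^+=\Delta/I_c>0 .
\end{equation}
In particular, including in $H^-$ both terms $\varphi'_d$ that have the same $k$ as $\varphi_b$ changes it by only $o(N)$ in probability. With $\omega=\vartheta I_1+(\vartheta-\alpha_2)^+I_c\ge0$, we obtain, up to $o(1)$ in probability,
\begin{equation}\label{Hminus}
\frac{H^-}N=\omega+\max_{k\le\tau N}\min\Big\{\frac{\Sigma_{v+2k}}N,\Delta+\min_{l\le k}\frac{\Sigma_{v+2l}}N\Big\}.
\end{equation}

The sequence $\Sigma_{v+2k}$ is a random walk. Its increments have mean $c_N$, variance $NV+o(N)$ and centered third absolute moment $O(N^{3/2})$. Lyapunov's condition holds, so the invariance principle for triangular arrays \cite{Pro} applies. It shows that $\Sigma_{v+2\lfloor tN\rfloor}/N$ converges in distribution, uniformly on $[0,\tau]$, to a Brownian motion $W$ with drift $c$ and variance parameter $V$. By continuity, $H^\pm/N-\omega$ converge in distribution to
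\begin{align*}
\Phi^-_\tau&=\max_{t\le\tau}\min\Big\{W(t),\Delta+\min_{u\le t}W(u)\Big\},\\
\Phi^+_\tau&=\max\Big\{\Phi_\tau^-,\Delta+\min_{u\le\tau}W(u)\Big\}.
\end{align*}

On the left, $\vartheta$ is replaced by $1-\vartheta$, so $\tilde\omega=(1-\vartheta)I_1+(\alpha_1-\vartheta)^+I_c$. By (\ref{width}), $\omega+\tilde\omega-r_1=-\Delta$. We now apply Theorem~\ref{TL}(a) with $\gamma=\sqrt N$. Together with (\ref{sand}) and the portmanteau theorem, it gives
\begin{equation}\label{port}
\begin{aligned}
\limsup\GEP^*&\le\PP[\Phi^-_\tau+\tilde\Phi^-_\tau\le\Delta],\\
\liminf\GEP^*&\ge\PP[\Phi^+_\tau+\tilde\Phi^+_\tau<\Delta].
\end{aligned}
\end{equation}

\subsection*{Part (a)}
As $\tau\to\infty$, $\Phi_\tau^-$ increases to a limit $\Phi\in[0,\Delta]$. Once the range of $W$ on $[0,\tau]$ is at least $\Delta$, choosing $t$ at the maximum of $W$ shows that $\Phi_\tau^+=\Phi_\tau^-$. Hence $\Phi^+_\tau\to\Phi$ almost surely as well.

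For $0<x<\Delta$, the event $\Phi\ge x$ coincides almost surely with the event that $W$ hits $x$ before $x-\Delta$. Put $s=2c\Delta/V$. The Brownian exit formula gives
\[
\PP[\Phi<x]=\frac{e^{sx/\Delta}-1}{e^s-1},
\]
interpreted as $x/\Delta$ when $s=0$. Thus $\Phi/\Delta$ has density $se^{su}/(e^s-1)$ on $[0,1]$, and $\tilde\Phi$ is an independent copy of $\Phi$. Both right sides of (\ref{port}) therefore tend to
\[
\PP[\Phi+\tilde\Phi<\Delta]=\frac{s^2}{(e^s-1)^2}\int_0^1ue^{su}\,du=\psi(s).
\]

\subsection*{Part (b)}
Fix $\tau>0$. For large $N$ we only help the receiver by revealing all segments up to $v_\tau$. Model the later segments by a channel with constant output, so that $a_k=a'_k=t_k=0$ for $k>v_\tau$. The bound (\ref{TLl}) still holds.

If $K$ extends beyond $v_\tau$, we may also end $J$ at $v_\tau+1$. The right part is then $\Sigma_{v_\tau+1}$, which differs from $\Sigma_{v_\tau-1}$ by $o(N)$ in probability. Compare with the term $k=\lfloor\tau N\rfloor$ of (\ref{Hminus}), and recall that $\omega\ge0$. This shows that
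\[
\min\Big\{\Sigma_{v_\tau+1},\min_{v\le d\le v_\tau}\varphi'_d\Big\}\le H^-+o(N)
\]
in probability. Hence $H^+$ may be replaced by $H^-+o(N)$ in (\ref{sand}). Letting the left window grow, we obtain
\[
\liminf\GEP\ge\PP[\Phi^-_\tau+\tilde\Phi<\Delta].
\]
As $\tau\to0$ we have $\Phi_\tau^-\to0$, while $\tilde\Phi<\Delta$ almost surely. The right side therefore tends to one.

\subsection*{Part (c)}
In a synchronous slot, $\log(\ell_S/\ell_\emptyset)$ is the information density between $\X_S$ and $Y$ minus $\sum_{j\in S}\sigma_j$. For $S=\{i\}$, it equals $-N\alpha_iI_c+o(N)$ in probability. For $S=\{1,2\}$, after division by $\sqrt{NV}$, it converges in distribution to $\mathcal N(z,1)$. Hence $\PP[\Gamma\le N^{1/4}]\to0$ and
\[
\rho(S^*)=\PP[1\notin S^*]\to\PP[\mathcal N(0,1)>z].
\]
Theorem~\ref{TS} with $\gamma=N^{1/4}$ completes the proof.\hfill$\square$

\end{document}
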